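\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{exa}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Minimax R\'enyi Redundancy of\\ Arbitrary Classes of Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every class of memoryless sources on a standard Borel alphabet, every blocklength, and every R\'enyi order in $[1,\infty]$, some Bayes mixture of memoryless sources is shown to attain the minimax R\'enyi redundancy within an absolute constant factor. The prior must be allowed to leave the class, and the factor cannot be one. For finite orders above one, the minimax R\'enyi redundancy is also characterized by a single-letter covering functional, up to an arbitrarily small change of order and a factor that depends only on the two orders. Without the change of order, the functional can be exponentially too large.
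\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} universal code for a class $\cP$ of memoryless sources is described, up to the rounding of lengths, by a distribution $Q$ on $\cY^n$. When cost is measured by average length, the least possible penalty for not knowing the source is
\begin{align}
R_0(n)=\inf_Q\sup_{P\in\cP}D(P^n\|Q).
\end{align}
The Redundancy-Capacity Theorem \cite{Gallager,Ryabko,Haussler} shows that nothing is lost by restricting $Q$ to \emph{Bayes mixtures}
\begin{align}
Q_w=\int q^n\,\mathrm{d}w(q). \label{mix}
\end{align}
Much of the theory for general classes rests on this fact. A mixture codes sequentially with the posterior mean of $q$, and its redundancy can be estimated through metric entropy \cite{HO,YB}.

Under Campbell's risk-averse cost \cite{Campbell}, the penalty for mismatch is a R\'enyi divergence between scaled distributions \cite{Sundaresan}. This led Yagli, Altu\u{g} and Verd\'u \cite{YAV} to the \emph{minimax R\'enyi redundancy}\footnote{On a finite alphabet, the argument of \cite[Theorem 1]{YAV} identifies the redundancy of a class under Campbell's cost with \eqref{R} for the class of scaled sources, proportional to $P^{1/(1+\lambda)}$. Since our classes are arbitrary, the results apply to the scaled class.}
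\begin{align}
R_\lambda(n)=\inf_Q\sup_{P\in\cP}D_{1+\lambda}(P^n\|Q), \label{R}
\end{align}
where $\lambda$ measures risk aversion. Its limit $R_\infty(n)$ is Shtarkov's minimax regret \cite{Shtarkov}. They proved that \eqref{R} is a maximal $\alpha$-mutual information. For the class of all sources on a fixed finite alphabet they determined it up to $o(1)$, using a modified Jeffreys mixture.

For $\lambda>0$, however, the generalized redundancy-capacity theorem does not produce a Bayes mixture. The optimal code is proportional to a power mean $(\int (P^n)^{1+\lambda}\mathrm{d}\pi(P))^{1/(1+\lambda)}$, see \cite{Sibson,BG}. The mixture in \cite{YAV} is analyzed by Laplace approximation, which is not available when the alphabet is large or the class is irregular or nonparametric. Two questions therefore remain for a general class. Does a risk-averse designer lose more than a constant factor by using a Bayes mixture? Is $R_\lambda(n)$ governed by a single-letter measure of the size of $\cP$?

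We answer both. There is an absolute constant $K$ such that, for every class on a standard Borel alphabet, every $n$ and every $\lambda\in[0,\infty]$, some prior $w$ on the set of all distributions on $\cY$ satisfies
\begin{align}
\sup_{P\in\cP}D_{1+\lambda}(P^n\|Q_w)\le K\,R_\lambda(n). \label{intro}
\end{align}
There is no additive term, and no condition on smoothness, likelihood ratios or alphabet size. We also show that the covering bound of order $1+\lambda$ is at most a multiple of $R_{\lambda'}(n)$ whenever $0<\lambda<\lambda'<\infty$, with a factor depending only on $\lambda$ and $\lambda'$. When $\lambda'=\lambda$, that bound can be of order $n$ while $R_\lambda(n)$ is of order $\log n$. Thus the covering bound cannot give \eqref{intro}, and the main difficulty is to keep the same order on both sides.

The closest earlier results concern $\lambda=0$ or $\lambda=\infty$. Mixtures attain the minimax regret asymptotically on the full simplex \cite{XB}. Takeuchi and Barron \cite{TB} extended this to smooth finite-dimensional families and found that the prior must then be allowed to leave the family. Barron, Roos and Watanabe \cite{BRW} represent Shtarkov's distribution exactly in some models, with weights that may be negative. For arbitrary classes of processes and $\lambda=0$, Ryabko \cite{DRyabko} matches any predictor by a Bayesian one within $O(\log n)$. The regret of general classes has been bounded through metric entropy \cite{CBL}, and characterized up to constants for Gaussian location families \cite{Mourtada}.

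The proof of \eqref{intro} uses two deep theorems: the Bernoulli theorem of Bednorz and Lata{\l}a \cite{BL}, combined with Talagrand's majorizing measure theorem \cite{Talagrand}, and the theorem of Park and Pham on selector processes \cite{PP}. The division into a chaining part and a positive part follows Talagrand's decomposition program \cite{Talagrand,BM}. Those results concern expected suprema, where the process may be rescaled by a constant. Here, even doubling the log-likelihood ratios can change the redundancy by an unbounded factor. Section~\ref{sec:sparse} treats the large ratios without any rescaling.

Section~\ref{sec:not} fixes notation and Section~\ref{sec:res} states the results. The proofs are in Section~\ref{sec:proofs}, and their supporting lemmas are in the Appendices.

\section{Notation and Definitions}\label{sec:not}

Logarithms are natural, and $C$ is an absolute constant that may change from line to line. The alphabet $\cY$ is a standard Borel space, for instance a finite set, a countable set or $\mathbb{R}^d$. The class $\cP$ is any nonempty set of distributions on $\cY$. For $\lambda\in(0,\infty)$ we write
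\begin{align}
\alpha=1+\lambda,\qquad s=\frac{\alpha}{\lambda},\qquad\text{so that}\qquad \frac1\alpha+\frac1s=1 .
\end{align}
On a countable set, $D_\alpha(P\|Q)=\frac1\lambda\log\sum_yP^\alpha(y)Q^{-\lambda}(y)$. We refer to \cite{vEH} for the general definition, data processing, convexity in $Q$, and monotone convergence in the order and along refining partitions.

Let $w$ range over priors on the set of \emph{all} distributions on $\cY$, and define
\begin{align}
B_\lambda(n)&=\inf_w\sup_{P\in\cP}D_{1+\lambda}(P^n\|Q_w),\\
\Gamma_\lambda(n)&=\inf_w\sup_{P\in\cP}\Big\{-\log\int e^{-nD_{1+\lambda}(P\|q)}\,\mathrm{d}w(q)\Big\}.
\end{align}
The second quantity involves only single-letter divergences. If $\mathcal{N}_\lambda(\epsilon)=\inf_w\sup_P1/w\{q:D_{1+\lambda}(P\|q)\le\epsilon\}$ is the fractional covering number, then
\begin{align}
\Gamma_\lambda(n)\le\inf_{\epsilon>0}\{\log\mathcal{N}_\lambda(\epsilon)+n\epsilon\}\le2\Gamma_\lambda(n)+2\log2 .
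\end{align}
For the second inequality, note that an integral of at least $e^{-\gamma}$ forces mass $e^{-\gamma}/2$ on the set where $nD_{1+\lambda}\le\gamma+\log2$.

By the \emph{minimax theorem} we mean the following form \cite{Fan}. Infimum and maximum can be interchanged for a real-valued function that is continuous and concave on a finite-dimensional simplex in one argument, and convex on a convex set in the other.

Let $\{P_\theta\}$ be a finite family on a countable set, and let $\sR=\inf_Q\max_\theta D_\alpha(P_\theta\|Q)$. The minimax theorem and Sibson's identity \cite{Sibson} give the generalized redundancy-capacity theorem
\begin{align}
e^{\sR/s}=\max_\pi\sum_y\Big(\sum_\theta\pi(\theta)P_\theta^\alpha(y)\Big)^{1/\alpha}. \label{sibson}
\end{align}
For any joint law of $(\theta,Y)$, put $\bar D=\E\,D(P_{Y|\theta}\|P_\theta)$. Then
\begin{align}
I(\theta;Y)-s\bar D\le\sR. \label{var}
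\end{align}
Indeed, $I(\theta;Y)-\bar D\le\E\log\frac{P_\theta(Y)}{Q(Y)}\le\bar D/\lambda+\max_\theta D_\alpha(P_\theta\|Q)$ by the Donsker--Varadhan inequality. Next, if $Q=\int Q_x\,\mathrm{d}\kappa(x)$ and $x\sim\rho$, then $\log Q\ge\E\log Q_x-D(\rho\|\kappa)$. H\"older's inequality therefore gives, for any distributions $P_x$,
\begin{align}
\frac1\lambda\log\sum_ye^{\alpha\E\log P_x(y)}Q^{-\lambda}(y)\le D(\rho\|\kappa)+\E\,D_\alpha(P_x\|Q_x). \label{holder}
\end{align}
We also use the entropy bound $H(m)\le1+\E m$ for a random integer $m\ge0$.

Most of the work is done in a Poisson model on a finite alphabet. An \emph{intensity} is a vector $p\in[0,\infty)^\cY$, and $\Pi_p$ is the law of independent Poisson counts with means $p(i)$. Operations on vectors are coordinatewise, $p(S)=\sum_{i\in S}p(i)$, and $|p|=p(\cY)$. We write
\begin{align}
D(p\|\nu)=D(\Pi_p\|\Pi_\nu)=\sum\Big(p\log\frac p\nu-p+\nu\Big)\ \ge\ \sH(p,\nu)=\sum(\sqrt p-\sqrt\nu)^2,
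\end{align}
and $\|f\|^2=\sum\nu f^2$ when $\nu$ is understood. For count vectors $y$ and $t$, let $y!=\prod y_i!$, $\nu^y=\prod\nu(i)^{y_i}$, and $(y)_t=\prod y_i(y_i-1)\cdots(y_i-t_i+1)$.

For a finite family of intensities, $\sR[p_\theta]$ denotes $\inf_Q\max_\theta D_\alpha(\Pi_{p_\theta}\|Q)$, and $\sB[p_\theta]$ is the same infimum over mixtures of Poisson laws. Let $m$ be an integer, and let $h:\cY\to[0,m]$ not depend on $\theta$. Thinning and superposition give
\begin{align}
\sR[hp_\theta]\le\sR[mp_\theta]\le m\sR[p_\theta],\qquad\sB[hp_\theta]\le\sB[mp_\theta]. \label{thin}
\end{align}

\section{Statement of the Results}\label{sec:res}

Theorem~\ref{thm:bayes} compares the best Bayes mixture with the best code. Theorem~\ref{thm:cover} compares both with the single-letter functional. Theorem~\ref{thm:sharp} shows that the constant factor in the first and the change of order in the second are necessary.

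\begin{thm}[Optimality of Bayes Mixtures]\label{thm:bayes}
There is an absolute constant $K$ such that, for every class $\cP$ on a standard Borel alphabet, every $n\ge1$ and every $\lambda\in[0,\infty]$,
\begin{align}
R_\lambda(n)\le B_\lambda(n)\le K\,R_\lambda(n).
\end{align}
Moreover, some prior $w$ satisfies \eqref{intro}.
\end{thm}

The prior may depend on $\cP$, $n$ and $\lambda$. The constant given by the proof is large, and we have not tried to optimize it.

\begin{exa}[The prior must leave the class]
Let $n=1$, $\lambda\in(0,\infty)$, $\epsilon=M^{-1/s}$, and $P_i=(1-\epsilon)\delta_0+\epsilon\delta_i$ for $i=1,\dots,M$. By \eqref{sibson}, $R_\lambda(1)\le s\log2$. A prior on the class gives mass at most $1/M$ to some $i$, and then $D_\alpha(P_i\|Q_w)\ge\frac1\lambda\log(\epsilon M^\lambda)=\frac1s\log M$. This is unbounded in $M$.
\end{exa}

\begin{thm}[Single-Letter Characterization]\label{thm:cover}
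For every class on a standard Borel alphabet, every $n\ge1$, and $0<\lambda<\lambda'<\infty$,
\begin{align}
R_\lambda(n)\le B_\lambda(n)\le\Gamma_\lambda(n)\le R_\lambda(n)+\frac{\lambda'(1+\lambda)}{\lambda'-\lambda}R_{\lambda'}(n). \label{cover}
\end{align}
\end{thm}

The growth exponent $\limsup_n\log(1+R_\lambda(n))/\log n$ is monotone in $\lambda$. By \eqref{cover}, it equals the corresponding exponent of $\Gamma_\lambda(n)$ for all but countably many $\lambda$. Letting $\lambda'\to\infty$ also gives a lower bound on the minimax regret of any class: $R_\infty(n)\ge\sup_{0<\lambda<\infty}\Gamma_\lambda(n)/(2+\lambda)$.

\begin{thm}[Sharpness]\label{thm:sharp}
\emph{(a)} For every $\lambda\in(0,\infty)$ and $n\ge1$, there is a finite class on a finite alphabet with
\begin{align}
R_\lambda(n)\le\Big(1+\frac1\lambda\Big)\log(n+2),\qquad\Gamma_\lambda(n)\ge\frac n4-\log2 .
\end{align}
\emph{(b)} There is a sequence of finite classes and blocklengths along which $R_\infty\to\infty$ and $\liminf B_\infty/R_\infty\ge\sqrt{\pi/2}$.
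\end{thm}

To prove Theorem~\ref{thm:bayes}, we pass to the Poisson model and localize the class around one intensity $\nu$. When $\lambda>1$, a chaining argument removes a bounded part of each log-likelihood ratio. What remains is harmless outside a set of small $\nu$-mass. On that set we use Poisson laws obtained by adding a few atoms to $\nu$. To show that these suffice, we split any adversarial sample into a core, which the added atoms predict, and a remainder, which is no more harmful than a Poisson sample.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:bayes}}\label{sec:main}

We deduce the theorem from the following local statement, which is proved in Section~\ref{sec:local}.

\begin{prop}\label{prop:local}
Let $\lambda\in(0,\infty)$, $\nu>0$ and $R\ge s$. If $\sR[p_\theta]\le R$ and $D(p_\theta\|\nu)\le R$ for all $\theta$, then $\sB[p_\theta]\le CR$.
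\end{prop}

\emph{Step 1: Localization.} Take any finite family of intensities, and put $R=\sR[p_\theta]+s$. The classical Redundancy-Capacity Theorem gives a prior $w$ on the family whose mixture $M$ satisfies $D(\Pi_{p_\theta}\|M)\le R$ for all $\theta$.

Regard the counts as the value at time one of a Poisson process $(Y_t)$, and let $m_t$ be the posterior mean of the intensity under $w$ given $Y_t$. Consider the log-likelihood ratio of $p_\theta$ against the mixture. Between arrivals it grows at rate $|m_t|-|p_\theta|$, and at an arrival of letter $i$ it jumps by $\log(p_\theta(i)/m_{t-}(i))$. This gives the standard identity (compare \cite{AW})
\begin{align}
\int_0^1\E_\theta\,D(p_\theta\|m_t)\,\mathrm{d}t=D(\Pi_{p_\theta}\|M)\le R .
\end{align}
Let $U$ be an independent uniform time, and let $A=\{\theta':D(p_{\theta'}\|m_U)\le2R\}$. Under $p_\theta$, the set $A$ contains $\theta$ with probability at least $\frac12$. If $\kappa$ is the law of $A$ under the mixture, data processing gives $-\log\kappa\{A\ni\theta\}\le2R+2\log2$.

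For each nonempty value of $A$, apply Proposition~\ref{prop:local} on the support of a corresponding $m_U$. This gives a Poisson mixture $M_A$ with redundancy at most $CR$ on $A$. Choose $M_\emptyset$ arbitrarily. Applying \eqref{holder} to $\sum_A\kappa(A)M_A$ with $\rho=\kappa(\cdot\,|A\ni\theta)$ yields
\begin{align}
\sB[p_\theta]\le C(\sR[p_\theta]+s). \label{additive}
\end{align}

\emph{Step 2: Removal of the additive term.} By the minimax theorem, there is a prior $\pi$ such that
\begin{align}
\sum_\theta\pi(\theta)\sum_y\Pi_{p_\theta}^\alpha(y)M^{-\lambda}(y)\ge e^{\lambda\sB[p_\theta]} \label{lfp}
\end{align}
for every Poisson mixture $M$. (Apply the theorem to the mixtures for which all terms are finite. Any $M$ is turned into one of these by mixing in an arbitrarily small full-support component.)

Take $m$ copies of the family on disjoint alphabets, with freely chosen parameters. The product family has $\sR\le m\sR[p_\theta]$. Under a Poisson mixture, the law of each block given the preceding blocks is again a Poisson mixture. Applying \eqref{lfp} to the blocks from last to first shows that the product family has $\sB\ge m\sB[p_\theta]$. Apply \eqref{additive} to the product family and let $m\to\infty$:
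\begin{align}
\sB[p_\theta]\le C\sR[p_\theta]. \label{poisson}
\end{align}

\emph{Step 3: Fixed blocklength.} Let $\cY$ and $\cP=\{P_\theta\}$ be finite, and put $R=R_\lambda(n)$.

Suppose $R\ge n$. By convexity, an optimal $Q$ may be taken to be a mixture of uniform laws on type classes. The type class with counts $t$ has probability at least $n!/n^n\ge e^{-n}$ under the source $t/n$. Hence $Q\le e^nQ_w$ for some $w$, and $B_\lambda(n)\le R+n\le2R$.

Suppose $R<n$. Concatenation and marginalization give $R_\lambda(m)\le(1+m/n)R$. Let $N$ be Poisson with mean $n$. By \eqref{sibson},
\begin{align}
e^{\sR[nP_\theta]/s}\le\E\,e^{(1+N/n)R/s}=\exp\{R/s+n(e^{R/(sn)}-1)\}\le e^{3R/s}.
\end{align}
By \eqref{poisson}, there is a Poisson mixture $M$ with $\max_\theta D_\alpha(\Pi_{nP_\theta}\|M)\le\beta$, for any prescribed $\beta>CR$. List the observed letters in random order. Given that there are $m\ge1$ of them, their law under $M$ is $\int q^m\mathrm{d}w_m(q)$ for some prior $w_m$. Jensen's inequality over $m$, followed by marginalization, gives
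\begin{align}
\beta\ge\sum_{m\ge1}\PP[N=m]\,D_\alpha\Big(P_\theta^m\Big\|\int q^m\mathrm{d}w_m\Big)\ge\sum_{m\ge n}\PP[N=m]\,D_\alpha(P^n_\theta\|Q_{w_m}).
\end{align}
In the first inequality we dropped the relative entropy between the two laws of the total count. Since $\PP[N\ge n]\ge\frac12$, convexity shows that $w=\E[w_N|N\ge n]$ has redundancy at most $2\beta$. Thus $B_\lambda(n)\le KR_\lambda(n)$ for finite alphabets and classes when $0<\lambda<\infty$. For $\lambda=0$ this is the classical theorem.

\emph{Step 4: General alphabets and $\lambda=\infty$.} Identify $\cY$ with a Borel subset of $\{0,1\}^{\mathbb N}$. The priors on distributions on $\{0,1\}^{\mathbb N}$ form a weakly compact set.

Fix a finite subclass, an integer $j$, and a finite $\lambda_0\in[0,\lambda]$. Quantize each letter to its first $j$ bits. Consider the priors whose redundancy of order $1+\lambda_0$ on the quantized subclass is at most $KR_\lambda(n)+1/j$. They form a closed set, which is nonempty by Step 3. By monotonicity these sets have the finite intersection property. A prior in their intersection satisfies \eqref{intro}, by monotone convergence in $j$ and $\lambda_0$. Finally, map the points outside $\cY$ to a fixed letter and use data processing. \hfill\IEEEQED

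\subsection{Proof of Proposition~\ref{prop:local}}\label{sec:local}

We need two further propositions. The first treats large likelihood ratios. Put
\begin{align}
\chi(r)=e^{\alpha r}-\alpha e^r+\lambda,\qquad r\in[-\infty,\infty).
\end{align}

\begin{prop}\label{prop:sparse}
Let $\lambda\in(0,\infty)$, $\nu>0$ and $R\ge s$. Let $g_\theta\ge0$ vanish outside a set $S_\theta$, and suppose that $p_\theta=\nu e^{g_\theta}$ on $S_\theta$. Let $\tilde p_\theta$ equal $\nu$ on $S_\theta$ and $p_\theta$ elsewhere. Assume that, for all $\theta$,
\begin{align}
\sR[p_\theta]\le R,\quad D(\tilde p_\theta\|\nu)\le R,\quad(p_\theta-\nu)(S_\theta)\le R/s,\quad\nu(S_\theta)\le\lambda R. \label{hyp}
\end{align}
If $\lambda>1$, assume also that $\tilde p_\theta=\nu$. Then there is a Poisson mixture $M$ such that, for every $\theta$ and every $r:\cY\to[-\infty,\infty)$ with $0\le r\le g_\theta+1/\alpha$ on $S_\theta$,
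\begin{align}
D_\alpha(\Pi_{\nu e^r}\|M)\le CR+\frac1\lambda\sum_{i\notin S_\theta}\nu(i)\chi(r(i)). \label{sparse}
\end{align}
\end{prop}

The second extracts the chaining part. Call a family of functions $(a_\theta)$ \emph{$R$-cheap} if there are distributions $\kappa$ and $\rho_\theta$ on a finite set of functions $\phi:\cY\to[-3,3]$ such that, for every $\theta$,
\begin{align}
\E_{\rho_\theta}\phi=a_\theta,\qquad D(\rho_\theta\|\kappa)+\E_{\rho_\theta}\|\phi\|^2\le R. \label{cheap}
\end{align}
If $(a_\theta)$ is $R$-cheap, so is $(-a_\theta)$.

\begin{prop}\label{prop:chain}
Let $\lambda\in(1,\infty)$, $\nu>0$ and $R\ge1$. Assume that $\sR[p_\theta]\le R$ and $\sH(p_\theta,\nu)\le R$. Then there is a $CR$-cheap family $(a_\theta)$ such that $r_\theta=\log(p_\theta/\nu)-a_\theta$ satisfies
\begin{align}
\sum\nu\min\{\alpha r_\theta^2,|r_\theta|,1\}\le CR\quad\text{for every }\theta. \label{resid}
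\end{align}
\end{prop}

\emph{The case $\lambda\le1$.} Let $r_\theta=\log(p_\theta/\nu)$, $S_\theta=\{r_\theta>2/\lambda\}$ and $g_\theta=r_\theta1_{S_\theta}$. We have $D(p_\theta\|\nu)=\sum\nu\psi(r_\theta)$, where $\psi(r)=re^r-e^r+1$. For $r>2/\lambda$, $\psi(r)\ge re^r/2\ge e^r/\lambda$. Hence $p_\theta(S_\theta)\le\lambda R$, and \eqref{hyp} holds with $2R$ in place of $R$.

For $r\le2/\lambda$, the ratio $\chi'(r)/\psi'(r)=\alpha(e^{\lambda r}-1)/r$ lies in $(0,7\lambda]$. Both functions vanish at zero, so $\chi\le7\lambda\psi$ on this range. Now \eqref{sparse} gives $\sB[p_\theta]\le CR$.

\emph{The case $\lambda>1$.} Take $a_\theta$ and $r_\theta$ from Proposition~\ref{prop:chain}. Apply Lemma~\ref{lem:tilt} in Appendix~\ref{app:tilt}, first with $-a_\theta$ and then with $a_\theta$. With $\mu=21\nu$, this and \eqref{thin} give
\begin{align}
\sR[\mu e^{r_\theta}]\le CR,\qquad\sH(\mu e^{r_\theta},\mu)\le CR,\qquad\sB[p_\theta]\le\sB[\mu e^{r_\theta}]+CR. \label{tilted}
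\end{align}
Let $S_\theta=\{r_\theta>1/\alpha\}$ and $g_\theta=(r_\theta-1/\alpha)_+$. We check the hypotheses of Proposition~\ref{prop:sparse} for the family $\mu e^{g_\theta}$ with center $\mu$.

Since $\mu e^{g_\theta}=e^{-1/\alpha}\max\{\mu e^{r_\theta},\mu e^{1/\alpha}\}$, Lemma~\ref{lem:trunc} and \eqref{thin} give $\sR[\mu e^{g_\theta}]\le CR$. By \eqref{resid}, $\mu(S_\theta)\le C\alpha R\le 2C\lambda R$. We have $e^r-1\le2r$ for $1/\alpha<r\le1$, and $e^r-1\le C(e^{r/2}-1)^2$ for $r>1$. So \eqref{resid} and \eqref{tilted} give $\sum\mu(e^{g_\theta}-1)\le CR$. As $s<2$, the hypotheses hold with $CR$ in place of $R$.

For $r\le1/\alpha$,
\begin{align}
\chi(r)\le e^{\alpha r}-1-\alpha r\le\alpha\min\{\alpha r^2,|r|\},
\end{align}
and $\chi(r)\le\lambda$ for $r\le0$. Therefore \eqref{sparse} and \eqref{resid} give $\sB[\mu e^{r_\theta}]\le CR$, and \eqref{tilted} completes the proof. \hfill\IEEEQED

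\subsection{Proof of Proposition~\ref{prop:sparse}}\label{sec:sparse}

For a distribution $b$ on count vectors and $c>0$, define the nondecreasing function
\begin{align}
\Lambda_{b,c}(y)=\sum_tb(t)\frac{(y)_t}{(c\nu)^t}.
\end{align}
Call $J$ \emph{admissible} if $(\theta,J)$ is a random pair with finitely many values and $J$ is a count vector supported on $S_\theta$. For admissible $J$, define
\begin{align}
N_c(J)&=\E\ip{g_\theta}{J}-\frac1\alpha\E\log\frac{P_{J|\theta}(J|\theta)\,J!}{(c\nu)^J},\\
\Phi_c(J)&=\max_b\E\log\Lambda_{b,c}(J).
\end{align}
Thus $N_c$ is the gain of an adversary who produces $J$, net of its cost, and $\Phi_c$ is what the code recovers by adding atoms. The quantity $\Phi_c(J)$ decreases in $c$ and increases with $J$. The key inequality is
\begin{align}
sN_e(J)\le\Phi_e(J)+CR\qquad\text{for every admissible }J. \label{key}
\end{align}
To prove it we use Lemma~\ref{lem:plant} in Appendix~\ref{app:plant}, which gives, for every admissible $T$,
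\begin{align}
sN_{150}(T)\le\Phi_{300}(T)+2s\E|T|+CR. \label{plant}
\end{align}

If $\lambda\le1$, then $N_{150}(J)-N_e(J)=\alpha^{-1}\log(150/e)\,\E|J|\ge2\E|J|$. Hence \eqref{key} follows from \eqref{plant} with $T=J$.

Let $\lambda>1$. We split $J$ into a core and a spread remainder. Such splittings are familiar from work on sunflowers \cite{ALWZ}. We obtain an exact one from the optimality condition for maximum likelihood mixtures \cite{Lindsay}. Let $c=300$, let $b$ attain $\Phi_c(J)$, and write $\Lambda=\Lambda_{b,c}$. Differentiating toward a point mass gives
\begin{align}
\E\frac{(J)_t}{(c\nu)^t\Lambda(J)}\le1\quad\text{for all }t,\text{ with equality if }b(t)>0. \label{kkt}
\end{align}
Given $(\theta,J)$, choose $T=t$ with probability $b(t)(J)_t/((c\nu)^t\Lambda(J))$, and put $X=J-T\ge0$. By \eqref{kkt}, $T$ has law $b$. Since $(J)_t(J-t)_u=(J)_{t+u}$, \eqref{kkt} also gives
\begin{align}
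\E[(X)_u|T=t]\le(c\nu)^u\quad\text{for all }u.
\end{align}
Lemma~\ref{lem:spread} in Appendix~\ref{app:spread}, applied conditionally on $T=t$, yields $sN_e(X|T=t)\le CR$.

We have $J!\ge T!X!$ and $H(J|\theta)\le H(T|\theta)+H(X|\theta,T)$. Hence $N_e(J)\le N_e(T)+\sum_tb(t)N_e(X|T=t)$. Using $N_e\le N_{150}$, \eqref{plant}, $T\le J$ and $s<2$, we get
\begin{align}
sN_e(J)\le\Phi_c(J)+4\E|T|+CR.
\end{align}
On the other hand, $\Lambda_{b,e}(J)=\Lambda(J)\,\E[(c/e)^{|T|}|J]$ and $\log(c/e)>4$. Jensen's inequality gives $\Phi_e(J)\ge\Phi_c(J)+4\E|T|$. This proves \eqref{key}.

It remains to construct $M$. Restrict to $|J|\le m$, and let $b$ range over strictly positive distributions on $\{|t|\le m\}$. The function $\alpha N_e(J)-\lambda\E\log\Lambda_{b,e}(J)$ is concave in the law of $(\theta,J)$ and convex in $b$. By \eqref{key}, the minimax theorem and the Gibbs variational formula, some $b$ satisfies
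\begin{align}
\max_\theta\ \log\sum_{\operatorname{supp}y\subset S_\theta,\ |y|\le m}\frac{(e\nu)^y}{y!}e^{\alpha\ip{g_\theta}{y}}\Lambda_{b,e}^{-\lambda}(y)\le C\lambda R+\frac1m. \label{poly}
\end{align}
Let $m\to\infty$ along a subsequence on which $b$ converges pointwise. Each value $\Lambda_{b,e}(y)$ involves finitely many coordinates of $b$. So the limit is a subprobability $b$ that satisfies \eqref{poly} with $m=\infty$.

Since $\Pi_{\nu+t}(y)\ge\Pi_t(t)\Pi_\nu(y-t)\ge e^{-|t|}\Pi_\nu(y)(y)_t/\nu^t$, there is a Poisson mixture $M$ with
\begin{align}
M\ge\sum_tb(t)\Pi_{\nu+t}\ge\Lambda_{b,e}\,\Pi_\nu .
\end{align}
Use $\Lambda_{b,e}(y)\ge\Lambda_{b,e}(y1_{S_\theta})$ in the sum $\sum_y\Pi_{\nu e^r}^\alpha(y)M^{-\lambda}(y)$. The resulting bound factorizes. Each letter $i\notin S_\theta$ contributes $\exp\{\nu(i)\chi(r(i))\}$. The letters in $S_\theta$ contribute at most the sum in \eqref{poly}, because on $S_\theta$ we have $\alpha r\le\alpha g_\theta+1$ and $\lambda\nu-\alpha\nu e^r\le0$. This is \eqref{sparse}. \hfill\IEEEQED

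\subsection{Proof of Proposition~\ref{prop:chain}}

Let $f_\theta$ be $\log(p_\theta/\nu)$ clipped to $[-1,1]$. Then $\|f_\theta\|^2\le7\sH(p_\theta,\nu)\le7R$, and Lemma~\ref{lem:trunc} gives $\sR[\nu e^{f_\theta}]\le R$. For $k\ge0$ and a prior $\pi$, define
\begin{align}
d_k(f,f')=\sum\nu\min\{4^k(f-f')^2,1\},\qquad L_k(\theta,\pi)=-\log\sum_{\theta'}\pi(\theta')e^{-d_k(f_\theta,f_{\theta'})}.
\end{align}

\emph{Step 1: A bound for each prior.} We show that, for an absolute constant $C_0$,
\begin{align}
\E_{\theta\sim\pi}\sum_{k\ge1}2^{-k}\min\{\alpha R,L_k(\theta,\pi)\}\le C_0R. \label{prior}
\end{align}
Let $W\sim\Pi_\nu$. We have $e^{\ip{f_\theta}{y-\nu}}\le e^{7R}\Pi_{\nu e^{f_\theta}}(y)/\Pi_\nu(y)$, so \eqref{sibson} and Jensen's inequality give
\begin{align}
\E\,\frac1\alpha\log\sum_\theta\pi(\theta)e^{\alpha\ip{f_\theta}{W-\nu}}\le8R.
\end{align}
Draw $\theta_1,\dots,\theta_N$ independently from $\pi$, where $N=\lceil e^{\alpha R}\rceil$, and write $f_j=f_{\theta_j}$. By Jensen's inequality over this draw, $V=\max_j\ip{f_j}{W-\nu}$ satisfies $\E V\le8R+\alpha^{-1}\log N\le10R$. Since $V\ge\ip{f_1}{W-\nu}$, which has second moment at most $7R$, we get $\E V_+\le13R$.

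Generate $W$ from $Z\sim\Pi_{2\nu}$ by attaching independent fair signs $\varepsilon_l$ to the points $z_l$ of $Z$ and keeping those with sign $+1$. Then
\begin{align}
2\ip{f_j}{W-\nu}=\sum_l\varepsilon_lf_j(z_l)+\ip{f_j}{Z-2\nu}.
\end{align}
Let $G=\{j:\ip{f_j}{Z-2\nu}\ge-6R\}$. Chebyshev's inequality gives $\PP[1\in G|\theta_1]\ge\frac12$. For $j\in G$ we have $\sum_l\varepsilon_lf_j(z_l)\le2V_++6R$.

Apply Lemma~\ref{lem:bern} in Appendix~\ref{app:bern} to the vectors $(f_j(z_l))_l$, conditionally on $Z$ and the $\theta_j$. By symmetry among the indices,
\begin{align}
\E\Big[1\{1\in G\}\sum_{k\ge1}2^{-k}\log\frac1{\xi_k}\Big]\le CR,\qquad\xi_k=\frac1N\sum_je^{-\ip{\min\{4^k(f_1-f_j)^2,1\}}{Z}}. \label{sample}
\end{align}
We pass from the sample $Z$ to its intensity by an averaging device of Bednorz and Martynek \cite{BM}. For $0\le h\le1$ we have $\E e^{-\ip hZ}\le e^{-\ip h\nu}$. Thus $\E[\xi_k|\theta_1]\le\bar\xi_k:=N^{-1}+e^{-L_k(\theta_1,\pi)}$. Moreover,
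\begin{align}
\log\frac1{\xi_k}\ge\log\frac1{\bar\xi_k}-\frac{\xi_k}{\bar\xi_k}\ge\min\{\alpha R,L_k(\theta_1,\pi)\}-\log2-\frac{\xi_k}{\bar\xi_k}.
\end{align}
Substitution in \eqref{sample} proves \eqref{prior}.

\emph{Step 2: One prior for all parameters.} Let $k_*$ be the largest $k\ge1$ with $2^k<\alpha/(2C_0)$, or $0$ if there is none. Then $\alpha\le4C_02^{k_*}$.

With $\pi$-probability at least $\frac12$, the sum in \eqref{prior} is at most $2C_0R$. In that event no minimum with $k\le k_*$ can equal $\alpha R$. Hence the set
\begin{align}
\Theta(\pi)=\Big\{\theta:\sum_{k=1}^{k_*}2^{-k}L_k(\theta,\pi)\le2C_0R\Big\}
\end{align}
has $\pi$-mass at least $\frac12$. There are finitely many such sets. By the minimax theorem, there is a random $\pi$ such that each $\theta$ belongs to $\Theta(\pi)$ with probability at least $\frac12$. Let $\bar\pi=\E\pi$. Since $\bar\pi\ge\frac12\E[\pi|\theta\in\Theta(\pi)]$ and $L_k$ is convex in the prior,
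\begin{align}
\sum_{k=1}^{k_*}2^{-k}L_k(\theta,\bar\pi)\le CR\quad\text{for every }\theta. \label{all}
\end{align}

\emph{Step 3: Construction of $a_\theta$.} Fix $\theta$ and write $f=f_\theta$. For $1\le k\le k_*$, independently draw $\vartheta_k$ from the law $\rho_k$ proportional to $\bar\pi(\theta')e^{-d_k(f,f_{\theta'})}$. Put $U_k=f_{\vartheta_k}$ and $U_0=0$. Then
\begin{align}
D(\rho_k\|\bar\pi)+\E d_k(f,U_k)=L_k(\theta,\bar\pi),\qquad d_0(f,U_0)\le7R. \label{gibbs}
\end{align}
Let $\Delta_k$ be $U_k-U_{k-1}$ clipped to $[-3\cdot2^{-k},3\cdot2^{-k}]$. Put $A=\sum_{k=1}^{k_*}\Delta_k$ and $a_\theta=\E A$.

Choose level $k\in\{1,\dots,k_*\}$ with probability $2^{-k}$, and set $\phi=2^k\Delta_k$. With the remaining probability set $\phi=0$. Then $|\phi|\le3$ and $\E\phi=a_\theta$. At level $k$,
\begin{align}
\|\phi\|^2\le C\big(d_k(f,U_k)+d_{k-1}(f,U_{k-1})\big).
\end{align}
Let $\kappa$ be the law of $\phi$ when all $\vartheta_k$ are drawn from $\bar\pi$ instead. It does not depend on $\theta$. Level $k$ uses only $U_{k-1}$ and $U_k$, so the law of $\phi$ has relative entropy at most $2\sum_k2^{-k}D(\rho_k\|\bar\pi)$ with respect to $\kappa$. By \eqref{all} and \eqref{gibbs}, $(a_\theta)$ is $CR$-cheap.

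Now fix a letter, and let $k\le k_*$ be the first level at which $|U_k-f|>2^{-k}$ at that letter. Then $k\ge1$, no clipping occurs before level $k$, and $|f-A|\le8\cdot2^{-k}$. If there is no such level, then $A=U_{k_*}$ and
\begin{align}
\alpha(f-A)^2\le4C_02^{-k_*}\min\{4^{k_*}(f-U_{k_*})^2,1\}.
\end{align}
Summing over the letters gives
\begin{align}
\sum\nu\min\{\alpha(f-A)^2,|f-A|\}\le C\sum_{k=0}^{k_*}2^{-k}d_k(f,U_k).
\end{align}
The right side has mean at most $CR$. The function $\min\{\alpha x^2,|x|\}$ is within a factor two of the convex function $\alpha x^2/(1+\alpha|x|)$. By Jensen's inequality, the left side with $a_\theta$ in place of $A$ is at most $CR$.

Finally, $r_\theta=f_\theta-a_\theta$ outside the set $\{|\log(p_\theta/\nu)|>1\}$, whose $\nu$-mass is at most $7R$. This proves \eqref{resid}. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:cover}}

To see that $B_\lambda\le\Gamma_\lambda$, apply \eqref{holder} on finite quantizations, with $P_x=P^n$, $Q_x=q^n$, and $\mathrm{d}\rho\propto e^{-nD_\alpha(P\|q)}\mathrm{d}w$.

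For the last inequality in \eqref{cover}, it suffices to treat finite alphabets and classes. Indeed, $e^{-nD_\alpha(P\|q)}$ is upper semicontinuous in $q$ and decreases under refinement of the quantization, so Step 4 of Section~\ref{sec:main} applies. By the minimax theorem, it is then enough to find, for each prior $\pi$, a $w$ that meets the bound on average over $\theta\sim\pi$.

For $\lambda=0$, one can use the posterior mean after a sample from the source, as in \cite{JVR}. Here we draw the sample from adaptively tilted sources. Given $Y^{j-1}$, let $q_j$ minimize $\E[D_\alpha(P_\theta\|q)|Y^{j-1}]$ over $q$. This is the Augustin mean \cite{Nakiboglu}. Given $(\theta,Y^{j-1})$, draw $Y_j$ from
\begin{align}
V_{\theta,j}\propto P_\theta^\alpha q_j^{-\lambda}.
\end{align}
Stationarity of $q_j$ says that $q_j=\E[V_{\theta,j}|Y^{j-1}]$. Substitution shows that
\begin{align}
D_\alpha(P_\theta\|q_j)=D(V_{\theta,j}\|q_j)-sD(V_{\theta,j}\|P_\theta).
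\end{align}
Let $I=I(\theta;Y^n)$ and $\bar D=\E D(P_{Y^n|\theta}\|P_\theta^n)$. The chain rule and \eqref{var} give
\begin{align}
0\le\sum_{j=1}^n\E D_\alpha(P_\theta\|q_j)=I-s\bar D\le R_\lambda(n).
\end{align}
In particular $\bar D\le I/s$. With $s'=1+1/\lambda'$, \eqref{var} at the higher order gives $(1-s'/s)I\le I-s'\bar D\le R_{\lambda'}(n)$.

Let $U$ be an independent uniform index in $\{1,\dots,n\}$, and let $w$ be the law of $q_U$. By the Gibbs variational formula,
\begin{align}
\E\Big[-\log\int e^{-nD_\alpha(P_\theta\|q)}\mathrm{d}w(q)\Big]\le I(\theta;q_U)+n\E D_\alpha(P_\theta\|q_U)\le\frac{R_{\lambda'}(n)}{1-s'/s}+R_\lambda(n).
\end{align}
Since $1-s'/s=(\lambda'-\lambda)/(\lambda'(1+\lambda))$, this is \eqref{cover}. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:sharp}}

\emph{(a)} Let $\theta$ be a coloring of the edges of the complete graph on $2n$ vertices with $M$ colors, where $M$ is large. Put $k=2n-1$ and $\epsilon=M^{-k/s}$. With probability $1-\epsilon$, the source $P_\theta$ emits a blank. Otherwise it emits a uniformly chosen vertex together with the colors of its $k$ edges.

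Fix the positions and vertices of $j$ nonblank letters. They reveal $u\le jk$ edges, and $u\le jk-1$ when $j\ge2$, since any two stars share an edge. For any prior, the sum of the $1/\alpha$ powers of the probabilities of the revealed colorings is at most $M^{u/s}$. So the right side of \eqref{sibson} is at most $1+n+2^nM^{-1/s}\le n+2$.

Now let $\theta$ be uniform, and let $q$ give mass $\eta>0$ to nonblank letters. (If $\eta=0$, all the divergences are infinite.) Write $q(v,\cdot)=\eta h_v(\cdot)/(2nM^k)$, and view $h_v$ as a function of $\theta$. The average of $\E h_v$ over $v$ is one. Put $G=\prod_vh_v^{1/(2n)}$. Each edge belongs to two stars, so Finner's generalized H\"older inequality \cite{Finner} gives
\begin{align}
\E G^n=\E\prod_vh_v^{1/2}\le\prod_v(\E h_v)^{1/2}\le1 .
\end{align}
Hence $\PP[G>e]\le e^{-n}$. By the arithmetic-geometric mean inequality and H\"older's inequality,
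\begin{align}
e^{\lambda D_\alpha(P_\theta\|q)}\ge(1-\epsilon)^\alpha(1-\eta)^{-\lambda}+(\eta G)^{-\lambda}\ge(1-\epsilon+G^{-1/s})^\alpha .
\end{align}
For large $M$, this gives $D_\alpha(P_\theta\|q)\ge\frac14$ whenever $G\le e$. Thus $\E e^{-nD_\alpha(P_\theta\|q)}\le2e^{-n/4}$ for every $q$, and $\Gamma_\lambda(n)\ge n/4-\log2$.

\emph{(b)} Let $\cY=\{1,\dots,m\}\times\{\pm1\}$, $n=m^2$ and $\epsilon=1/m$. For $\sigma\in\{\pm1\}^m$, let $P_\sigma(j,z)=e^{\epsilon\sigma_jz}/(2m\cosh\epsilon)$. Let $U$ be the uniform distribution on $\cY$. Write $N_j$ for the number of letters with first coordinate $j$, and $Z_j$ for the sum of their signs. Then
\begin{align}
\log\max_\sigma\frac{P_\sigma^n}{U^n}=\epsilon\sum_j|Z_j|+O(1). \label{ml}
\end{align}
Changing one letter changes $\sum_j|Z_j|$ by at most two. Shtarkov's formula, the bounded differences inequality and the central limit theorem give $R_\infty(n)=\E_U|Z_1|+O(1)\sim\sqrt{2m/\pi}$.

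Now draw the first coordinates independently and uniformly. Let $z_j$ be the largest integer not exceeding $\sqrt{N_j}$ that has the parity of $N_j$. Choose the signs so that the $Z_j$ are conditionally independent and uniform on $\{\pm z_j\}$.

If $q(j,\pm1)=q_je^{\pm t_j}/(2\cosh t_j)$, then $\cosh(t\sqrt N)\le\cosh^Nt$ gives
\begin{align}
\E\frac{q^n}{U^n}=\E\prod_j(mq_j)^{N_j}\frac{\cosh(t_jz_j)}{\cosh^{N_j}t_j}\le1 .
\end{align}
By continuity this holds for all $q$. Hence $\E\log(Q_w/U^n)\le0$ for every prior $w$. Together with \eqref{ml}, this gives $B_\infty(n)\ge\E z_1-O(1)\sim\sqrt m$. \hfill\IEEEQED

\appendices

\section{Truncation and Tilting of Intensities}\label{app:tilt}

\begin{lem}\label{lem:trunc}
Let $\mu>0$ be an intensity. Then $\sR[\max\{p_\theta,\mu\}]\le\sR[p_\theta]$. If every $p_\theta>0$, then also $\sR[\min\{p_\theta,\mu\}]\le\sR[p_\theta]$.
\end{lem}
\begin{IEEEproof}
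Let $q_\theta=\max\{p_\theta,\mu\}$, and fix $\pi$. Put
\[
\ell_\theta=\Pi_{q_\theta}/\Pi_\mu,\qquad G=\Big(\sum_\theta\pi(\theta)\ell_\theta^\alpha\Big)^{1/\alpha},\qquad u_\theta=(\ell_\theta/G)^\lambda .
\]
Then $\sum_\theta\pi(\theta)u_\theta^s=1$. The function $G$ is nondecreasing, and $\ell_\theta$ does not depend on the coordinates where $p_\theta<q_\theta$. So $u_\theta$ is nonincreasing in those coordinates. By stochastic monotonicity and H\"older's inequality,
\begin{align}
\sum_y\Pi_\mu G=\sum_{y,\theta}\pi(\theta)\Pi_{q_\theta}u_\theta\le\sum_{y,\theta}\pi(\theta)\Pi_{p_\theta}u_\theta\le\sum_y\Big(\sum_\theta\pi(\theta)\Pi_{p_\theta}^\alpha\Big)^{1/\alpha}.
\end{align}
Now use \eqref{sibson}. For the minimum, $G$ is positive and nonincreasing, and $u_\theta$ is nondecreasing in the coordinates where $p_\theta>q_\theta$. The same display applies.
\end{IEEEproof}

\begin{lem}\label{lem:tilt}
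Let $\lambda>1$, let $\sH(p_\theta,\nu)\le R$ for all $\theta$, and let $(a_\theta)$ be $R$-cheap. Then $\sH(p_\theta e^{a_\theta},\nu)\le CR$, and
\begin{align}
\sR[p_\theta e^{a_\theta}]\le\sR[21p_\theta]+CR,\qquad\sB[p_\theta e^{a_\theta}]\le\sB[21p_\theta]+CR.
\end{align}
\end{lem}
\begin{IEEEproof}
The first claim follows from $|a_\theta|\le3$, $\|a_\theta\|^2\le R$ and the triangle inequality.

Since $e^3<21$, \eqref{thin} gives, for each $\phi$, a code $Q_\phi$ for the family $p_\theta e^\phi$ with redundancy at most $\sR[21p_\theta]+R$. Let $Q=\sum_\phi\kappa(\phi)Q_\phi$. With $\phi\sim\rho_\theta$,
\begin{align}
\log\Pi_{p_\theta e^{a_\theta}}=\E\log\Pi_{p_\theta e^\phi}+\gamma,\qquad\gamma=\E|p_\theta e^\phi|-|p_\theta e^{a_\theta}|.
\end{align}
Using $e^a\ge1+a$ and $p\le2\nu+2(\sqrt p-\sqrt\nu)^2$, we get
\[
\gamma\le\E\sum p_\theta(e^\phi-1-\phi)\le C\,\E\sum p_\theta\phi^2\le CR.
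\]
By \eqref{holder}, $D_\alpha(\Pi_{p_\theta e^{a_\theta}}\|Q)\le s\gamma+2R+\sR[21p_\theta]$, and $s<2$. For the bound on $\sB$, choose each $Q_\phi$ to be a Poisson mixture.
\end{IEEEproof}

\section{Planting a Count Vector in a Poisson Sample}\label{app:plant}

In this appendix and the next, the assumptions and notation are those of Proposition~\ref{prop:sparse} and Section~\ref{sec:sparse}. Hiding a random set in a larger sample is also the starting point of the proof of the spread lemma in \cite{MNSZ}.

Let $T$ be admissible and let $k\ge1$ be an integer. Put $Y=T+W$, where $W\sim\Pi_{2k\tilde p_\theta}$ given $(\theta,T)$. Let $d=\E D(P_{Y|\theta}\|\Pi_{2k\tilde p_\theta})$. On $S_\theta$, compare $(T,W)$ with two independent Poisson vectors of intensity $k\nu$. Data processing under addition gives
\[
d\le\E\log\frac{P_{T|\theta}(T|\theta)\,T!}{(k\nu)^T}+2k\log2\cdot\E\nu(S_\theta).
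\]
Since $\nu(S_\theta)\le\lambda R$, it follows that
\begin{align}
N_k(T)\le\E\ip{g_\theta}{T}-\frac d\alpha+\frac{2kR}s. \label{dp}
\end{align}

\begin{lem}\label{lem:plant}
For every admissible $T$ and integer $k\ge1$, we have $sN_k(T)\le\Phi_{2k}(T)+2s\E|T|+9kR$.
\end{lem}
\begin{IEEEproof}
The density of $P_{Y|\theta}$ with respect to $\Pi_{2k\tilde p_\theta}$ is $\ell_\theta(y)=\sum_tP_{T|\theta}(t|\theta)(y)_t/(2k\nu)^t$. Let $\ell$ be the average of $\ell_\theta$ over $\theta$. The variational lower bound on mutual information gives $I(\theta;Y)\ge d-\E\log\ell(Y)$. By \eqref{hyp},
\[
\E D(P_{Y|\theta}\|\Pi_{2kp_\theta})\le d-\E\ip{g_\theta}{T}+2kR/s .
\]
Insert both bounds in \eqref{var} for the family $2kp_\theta$, whose redundancy is at most $2kR$. Since $s-1=s/\alpha$, \eqref{dp} yields
\begin{align}
sN_k(T)\le\E\log\ell(T+W)+6kR.
\end{align}
Let $\bar\ell(y)=\E\ell(y+W')$ with $W'\sim\Pi_{2k\nu}$. The Donsker--Varadhan inequality, applied given $(\theta,T)$, shows that $\E\log\ell(T+W)\le\E\log\bar\ell(T)+2kR$. Vandermonde's identity gives
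\begin{align}
\bar\ell(y)=\sum_u\E\Big[\prod_i\binom{T_i}{u_i}\Big]\frac{(y)_u}{(2k\nu)^u}.
\end{align}
If $|T|=j$ is constant, the coefficients sum to $2^j$, and so $sN_k(T)\le\Phi_{2k}(T)+j\log2+8kR$.

In general, apply this bound conditionally on $|T|$. The quantity $N_k(T)$ exceeds its conditional average by at most $H(|T|)/\alpha$. By mixing the optimal distributions $b$, the conditional average of $\Phi_{2k}$ exceeds $\Phi_{2k}(T)$ by at most $H(|T|)$. The total loss is $sH(|T|)\le s+s\E|T|$, and $s\le R$.
\end{IEEEproof}

\section{Spread Count Vectors}\label{app:spread}

We use the following theorem of Park and Pham \cite[Theorem 1.4]{PP}. A family $\mathcal F$ of subsets of a finite set is \emph{$p$-small} if there is a family $\mathcal G$ with $\sum_{U\in\mathcal G}p^{|U|}\le\frac12$ such that every member of $\mathcal F$ contains a member of $\mathcal G$. Suppose that $\mathcal F$ is not $p$-small, and that each $F\in\mathcal F$ carries its own nonnegative weights, of total one. Let $O$ contain each element independently with probability $p$. Then the expected maximum, over $F\in\mathcal F$, of the weight of $F\cap O$ is at least $2c_0$, where $c_0>0$ is absolute.

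\begin{lem}\label{lem:capture}
Let $\mu>0$ be an intensity. Let $\omega$ be a random variable with finitely many values that determines letters $x_1,\dots,x_m$ and real weights $v_1,\dots,v_m$, where $m$ may be random. Suppose that the count vector $X$ of the letters satisfies $\E(X)_u\le\mu^u$ for all $u$. Then one can construct, jointly with $\omega$, a set $A\subset\{1,\dots,m\}$ and a vector $Z\sim\Pi_{11\mu}$ such that the count vector of $(x_j)_{j\in A}$ is at most $Z$, and
\begin{align}
\E\sum_{j\in A}v_j\ge\tau\,\E\sum_{j\le m}v_j,\qquad\tau=c_0^2/2 .
\end{align}
\end{lem}
\begin{IEEEproof}
Choose $\delta\le\min_i\mu(i)$ so small that $p=e\delta\le\frac12$ and every $L_i=\lceil\mu(i)/\delta\rceil$ exceeds all values of $m$. Split letter $i$ into $L_i$ cells. Place the $x_j$ equal to $i$ in distinct, uniformly random cells, and include this placement in $\omega$. Let $F_\omega$ be the set of occupied cells. If a set $U$ has $u_i$ cells of letter $i$, then $(L)_u\ge(L/e)^u$ gives
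\begin{align}
\PP[U\subset F_\omega]=\frac{\E(X)_u}{\prod_i(L_i)_{u_i}}\le p^{|U|}.
\end{align}
Give each cell an independent Poisson count with mean $-\log(1-p)\le2p$, and let $O$ be the set of cells with nonzero count. The total for letter $i$ has mean at most $2pL_i\le11\mu(i)$. So these totals can be increased to a vector $Z\sim\Pi_{11\mu}$.

Say that $O$ \emph{captures} $\omega$ if the cells in $O$ carry at least a fraction $c_0$ of $\sum_j(v_j)_+$. We claim that, for every set $\Omega$ of values of $\omega$,
\begin{align}
\PP[O\text{ captures some element of }\Omega]\ge\frac{c_0}2\PP[\omega\in\Omega]. \label{hall}
\end{align}
We may assume that $\Omega$ has positive probability and that $\sum_j(v_j)_+>0$ on $\Omega$. Take $r=\lceil1/\PP[\omega\in\Omega]\rceil$ disjoint copies of the cells. Draw $\omega$ conditionally on $\Omega$, and place $F_\omega$ in a uniformly chosen copy. This random set contains any given $U$ with probability at most $p^{|U|}$. By the union bound, the family of its values is not $p$-small.

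Give each value the normalized positive weights of one corresponding $\omega$. By the Park--Pham theorem, a capture occurs in some copy with probability at least $c_0$. A union bound over the $r$ copies gives \eqref{hall}.

By \eqref{hall} and the max-flow min-cut theorem, $\omega$ and $O$ can be coupled so that $\PP[O\text{ captures }\omega\,|\,\omega]\ge c_0/2$ for every $\omega$. Let $A$ consist of the indices with positive weight whose cells lie in $O$.
\end{IEEEproof}

The next lemma applies this coupling to the gain of each point minus its information cost. Gain and cost are then reduced together, which avoids any change of order.

\begin{lem}\label{lem:spread}
Suppose that $\tilde p_\theta=\nu$ for all $\theta$. If $X$ is admissible and $\E(X)_u\le(300\nu)^u$ for all $u$, then $sN_e(X)\le CR$.
\end{lem}
\begin{IEEEproof}
List the $m=|X|$ points of $X$ in uniformly random order as $x_1,\dots,x_m$. Let $q_j$ be the conditional probability of $x_j$ given $(\theta,m,x^{j-1})$, and put
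\begin{align}
v_j=\alpha g_\theta(x_j)-\log\frac{mq_j}{\nu(x_j)}.
\end{align}
We have $P_{X|\theta}(X|\theta)X!=P_{m|\theta}(m|\theta)\,m!\prod_jq_j$. Using $m!\ge(m/e)^m$ and $H(m)\le1+\E m$, we obtain
\begin{align}
\alpha N_e(X)\le\E\sum_jv_j+3\E m+1. \label{whole}
\end{align}

Fix the least integer $k$ with $\log k\ge3+1/\tau$. Apply Lemma~\ref{lem:capture} to $\omega=(\theta,m,x^m)$ with weights $v_j+\log k$. Let $X'$ be the count vector of $x_A=(x_j)_{j\in A}$. It is admissible, and $X'\le Z\sim\Pi_{3300\nu}$.

For a list $x$ with count vector $y$, write $J_\theta(x)=P_{X'|\theta}(y|\theta)\,y!$. For any fixed set $A_0\subset\{1,\dots,m\}$,
\begin{align}
\E\Big[\frac{J_\theta(x_{A_0})}{\prod_{j\in A_0}mq_j}\,\Big|\,\theta,m\Big]\le m^{-|A_0|}\sum_{x_{A_0}}J_\theta(x_{A_0})\le\frac{|A_0|!}{m^{|A_0|}}\le1 .
\end{align}
The first inequality holds because, for fixed $x_{A_0}$, the product $\prod_{j\notin A_0}q_j$ sums to at most one over the other letters. The second holds because $y$ has $|y|!/y!$ orderings. Summing over the $2^m$ choices of $A_0$ and applying Jensen's inequality gives
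\[
\E\log\frac{J_\theta(x_A)}{\prod_{j\in A}mq_j}\le\log2\cdot\E m .
\]
Together with \eqref{whole} and the choice of $k$, this yields
\begin{align}
\alpha N_k(X')\ge\E\sum_{j\in A}(v_j+\log k)-\E m\ge\tau\big(\alpha N_e(X)-1\big). \label{part}
\end{align}

It remains to bound $N_k(X')$. Let $\pi$ be the law of $\theta$, and define the nondecreasing function
\[
F(y)=\frac1\alpha\log\sum_\theta\pi(\theta)e^{\alpha\ip{g_\theta}{y}}.
\]
Let $Y=X'+W$, with $W\sim\Pi_{2k\nu}$ independent of everything else. Define $d$ as in Appendix~\ref{app:plant} with $T=X'$. Since $\tilde p_\theta=\nu$, we have $I(\theta;Y)\le d$. By \eqref{dp} and the Gibbs variational formula,
\begin{align}
N_k(X')-\frac{2kR}s\le\E\ip{g_\theta}{Y}-\frac1\alpha I(\theta;Y)\le\E F(Y)\le\log\E e^{F(Z+W)}.
\end{align}
Here $Z+W\sim\Pi_{l\nu}$ with $l=2k+3300$, and $e^{\ip{g_\theta}{y}}\Pi_{l\nu}(y)\le e^{lR/s}\Pi_{lp_\theta}(y)$. By \eqref{sibson} and \eqref{thin}, the right side is at most $2lR/s$. Thus $sN_k(X')\le CR$, and \eqref{part} completes the proof.
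\end{IEEEproof}

\section{A Consequence of the Bernoulli Theorem}\label{app:bern}

Let $v_1,\dots,v_N$ be vectors in a Euclidean space, and let $G\subset\{1,\dots,N\}$. Put $\beta=\E\max_{j\in G}\ip{\varepsilon}{v_j}$, where $\varepsilon$ is a vector of independent fair signs. Set $\beta=0$ if $G$ is empty.

The Bernoulli theorem and the majorizing measure theorem \cite[Theorem 1.1 and (1)]{BL} give the following. For $j\in G$, one can write $v_j=v_j'+v_j''$ with $\|v''_j\|_1\le C\beta$. There are also successively finer partitions $\mathcal A_l$ of $G$, $l\ge0$, with $|\mathcal A_l|\le2^{2^l}$, such that
\begin{align}
\sum_{l\ge0}2^{l/2}\Delta_l(j)\le C\beta\quad\text{for all }j\in G.
\end{align}
Here $\Delta_l(j)$ is the Euclidean diameter of the vectors $v'_i$ with $i$ in the cell of $\mathcal A_l$ that contains $j$.

The next lemma is a reformulation of this result. Related forms in terms of measures and rate-distortion functions appear in \cite{BM,LZ}.

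\begin{lem}\label{lem:bern}
Let $\delta_k(v)=\sum_h\min\{4^kv(h)^2,1\}$, where the sum runs over the coordinates of $v$. Then
\begin{align}
\frac1N\sum_{i\in G}\sum_{k\ge1}2^{-k}\log\frac N{\sum_{j\le N}e^{-\delta_k(v_i-v_j)}}\le C(1+\beta).
\end{align}
\end{lem}
\begin{IEEEproof}
Let $l_k(i)$ be the least $l$ with $4^k\Delta_l(i)^2\le2^l$. If $l_k(i)=l+1$, then $2^{-k}<2^{-l/2}\Delta_l(i)$. Summing geometric series gives
\begin{align}
\sum_{k\ge1}2^{-k}2^{l_k(i)}\le1+4\sum_l2^{l/2}\Delta_l(i),\qquad\sum_{k\ge1}2^{-k}\delta_k(v''_i)\le4\|v_i''\|_1. \label{geo}
\end{align}
For fixed $k$, the cells of $\mathcal A_{l_k(i)}$ containing $i$ form a partition of $G$. If $i$ and $j$ lie in the same cell $A$ of this partition, then
\[
\delta_k(v_i-v_j)\le3\big(2^{l_k(i)}+\delta_k(v_i'')+\delta_k(v_j'')\big).
\]
By Jensen's inequality, the logarithm in the lemma is at most $\log(N/|A|)+|A|^{-1}\sum_{j\in A}\delta_k(v_i-v_j)$.

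Give a cell of level $l$ the weight $c_A=4^{-2^l}$. These weights sum to at most one. Since $x\log(c/x)\le c$,
\[
\sum_A\frac{|A|}N\log\frac N{|A|}\le1+\frac2N\sum_{i\in G}2^{l_k(i)}.
\]
The contribution of level $k$ is therefore at most
\[
2^{-k}\Big(1+\frac1N\sum_{i\in G}\big(5\cdot2^{l_k(i)}+6\delta_k(v_i'')\big)\Big).
\]
Sum over $k$ and use \eqref{geo}.
\end{IEEEproof}

\end{document}
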